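# Average-case Lower Bounds for Black-box Hamiltonian Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Brandão showed that high-order product formulas simulate a $k$-local Hamiltonian with $\Gamma$ terms and local 2-norm at most one, on all but a fraction $\delta$ of any orthonormal basis, using about $\Gamma t\log(1/\delta)^{(k-1)/2}$ exponentials. We prove a matching lower bound, including the last factor, which they obtain from hypercontractivity. It applies to every algorithm that calls the terms one at a time as black boxes, and hence to every product formula chosen independently of the terms. The bound is tight up to subpolynomial factors in the number of sites $n$, provided that $t$ exceeds a constant and $t\log(1/\delta)^{(k-1)/2}\le n^{1/100}$. The hard Hamiltonians are time-independent and all-to-all, the site dimension grows, and for small $\delta$ the input basis is entangled. For constant $\delta$ we prove $\Omega(\Gamma t)$ with no upper limit on $t$. For worst-case inputs we prove $\tilde\Omega(\Gamma\sqrt n\,t)$. In this model, the commutator bound of Childs et al. is therefore nearly optimal for two-body interactions, and typical inputs are polynomially cheaper than the worst ones.

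## I. Introduction

A product formula approximates the evolution under $H=\sum_{\gamma=1}^\Gamma H_\gamma$ by a sequence of exponentials of single terms. When $H$ is $k$-local, about $\Gamma\|H\|_{(local),1}t$ exponentials suffice for all inputs [2]. Here $\|H\|_{(local),1}$ is the largest sum of the norms of the terms meeting one site.

Chen and Brandão [1] found that most inputs are much cheaper (see also [3]). If the input is drawn from any orthonormal basis and a failure probability $\delta$ is tolerated, the count drops to

$$G\approx\Gamma\,\|H\|_{(local),2}\;t\,\log(1/\delta)^{(k-1)/2},\tag{1.1}$$

where the norms at a site are now added in quadrature.

Their evidence for optimality concerns the leading error of the first- and second-order formulas at short times. It leaves room for improving every factor in (1.1). A randomized method might skip most terms in each step. An adaptive method might recognize the rare inputs that carry strong local fields and treat them separately. How much of (1.1) must *every* method pay?

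We show that, when the terms are black boxes on sites of unrestricted dimension, the whole expression is necessary over a polynomial range of $t$ and $\log(1/\delta)$. On a fraction $\delta$ of its inputs, a fixed Hamiltonian can run a computation at speed about $\log(1/\delta)^{(k-1)/2}$. We arrange that each step of this computation depends on a constant fraction of all terms.

Earlier lower bounds address other questions. No-fast-forwarding [4] counts queries to an oracle for the entire Hamiltonian. The gate bounds of [5] concern time-dependent lattice models, and those of [6] are of the order of the number of terms. Closest to this work, Zlokapa, Allen and Harrow [7] prove tight gate and query bounds for any profile of term norms, with classically indexed queries. Their instances are time-dependent, act on fresh qubits in each time interval, and must be simulated on all inputs. Our bounds force repeated use of the same terms, hold on average over inputs, and capture the dependence on $\delta$.

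We state the results in Section I A, describe the proofs in Section I B, and list the limitations in Section I C.

### A. Summary of Results

Fix $k\ge2$. Constants may depend on $k$, and $n$ is sufficiently large. We consider Hamiltonians on $n$ finite-dimensional sites of the form

$$H=\sum_{|S|=k}H_S,\qquad\|H_S\|\le b:=n^{-(k-1)/2},\qquad \mathrm{Tr}_i H_S=0\ \text{ for all } i\in S.\tag{1.2}$$

The trace condition is the qudit analog of being a Pauli string. There are $\Gamma=\binom nk$ terms, with $\|H\|_{(local),2}\le1$ and $\|H\|_{(local),1}\le n^{(k-1)/2}$.

A *black-box algorithm* may use ancillas, measurements and arbitrary operations independent of $H$, all free of charge. A *call* applies $\exp(-iA\otimes H_S)$, where $A$ is any Hermitian operator on the ancillas. The label $S$ is classical, but it may depend on coins and earlier measurement outcomes. Calls thus include controlled evolution for arbitrary real times. For a product formula, the number of calls is the number of exponentials.

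The algorithm *succeeds* on $|\psi\rangle$ if its output is within trace distance $1/4$ of $e^{-iHt}|\psi\rangle$. Let $G(n,t,\delta)$ be the least $G$ with the following property. For all site dimensions and every orthonormal basis, some algorithm makes at most $G$ calls and, for each $H$ of the form (1.2), succeeds on at least a fraction $1-\delta$ of the basis.

**Fact I.1 (Upper bounds [1, Theorem III.1 and its corollary], [2]).** *For $t\ge1$ and $\delta\le1/2$, the Suzuki formula of fixed order $\ell$ gives, with $p=\log(1/\delta)$,*

$$G(n,t,\delta)=O\!\left(\Gamma t\,p^{(k-1)/2}\,(p^{k/2}\sqrt n\,t)^{1/\ell}\right),\qquad G(n,t,0)=O\!\left(\Gamma t\,n^{(k-1)/2}\,(n^{(k+1)/2}t)^{1/\ell}\right).$$

The argument of [1] does not depend on the site dimension, as noted in its Section III B. We use Fact I.1 only for comparison.

#### 1. Typical inputs

**Theorem I.2 (Dependence on the failure probability).** *There are constants $t_0$ and $C$ such that, if $t\ge t_0$, $\delta\le1/2$ and $t\log(1/\delta)^{(k-1)/2}\le n^{1/100}$, then*

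$$G(n,t,\delta)\ \ge\ \frac{\Gamma\,t\,\log(1/\delta)^{(k-1)/2}}{\log^Cn}.$$

In this range, therefore, $G(n,t,\delta)=n^{k\pm o(1)}\,t\log(1/\delta)^{(k-1)/2}$. Taking $\log(1/\delta)$ to be a small power of $n$ shows that the exponent $(k-1)/2$ cannot be lowered for any $k$. The same holds for the factor $p^{(k-1)/2}$ in the Schatten $p$-norm bound of [1]. Indeed, normalized $p$-norm error $1/11$ implies failure probability at most $e^{-p}$ in every basis, by Markov's inequality.

For constant $\delta$, we lose no logarithms and need no upper limit on $t$.

**Theorem I.3 (Constant failure probability).** *For all $t\ge t_0$ we have $G(n,t,1/2)=\Omega(\Gamma t)$. The bound holds for the computational basis.*

#### 2. Worst inputs

**Theorem I.4 (Worst inputs).** *For all $t\ge1$ we have $G(n,t,0)\ge\Gamma\sqrt n\,t/\log^C(nt)$. The hard input is a product state.*

For $k=2$, this matches the worst-case bound $n^{5/2}t$ of [2]. For every $k$ and polynomial $t$, it shows that any black-box algorithm for all inputs costs at least $n^{1/2-o(1)}$ times more than product formulas cost on typical inputs.

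| Inputs | High-order Suzuki | Lower bound |
|---|---|---|
| constant $\delta$ | $n^kt$ [1] | $n^kt$ |
| small $\delta$, in the range of Theorem I.2 | $n^kt\log(1/\delta)^{(k-1)/2}$ [1] | $n^kt\log(1/\delta)^{(k-1)/2}$ |
| all inputs, $k=2$ | $n^{5/2}t$ [2] | $n^{5/2}t$ |
| all inputs, $k\ge3$ | $n^{(3k-1)/2}t$ [2] | $n^{k+1/2}t$ |

*Table I. Numbers of calls for the class (1.2), omitting subpolynomial factors.*

### B. Proof Ingredients

#### 1. Forcing the terms to be reused

We hide a chain of pointers in the Hamiltonian. Each pointer is shared among $\Theta(\Gamma)$ terms, so that half of the shares do not reveal it. An algorithm must then call a constant fraction of the terms again for each link of the chain.

The analysis is a hybrid argument [8], in the style of lower bounds for iterated hashing and parallel fast-forwarding [9, 10]. For Theorem I.3 we use a walk on a tree, together with a subsequence argument familiar from circuits with quantum-controlled gate order [11].

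#### 2. A fast computer on rare inputs

The Hamiltonian must follow the pointers quickly using only weak couplings. With $q$ sites in a known pure state, couplings of strength $1/q$ can broadcast a bit in polylogarithmic time. We adapt the squeezing protocol of Yin [12], placing a truncated oscillator at each site so that two-body terms suffice. Local clocks, as in [13], remove the time dependence.

The obstacle is that a fraction $e^{-p}$ of the inputs leaves only $O(p)$ sites in a pure state, whereas we need about $\sqrt{np}$. Schur–Weyl duality supplies them. On a subspace of relative dimension $e^{-p}$, the collective operators of $n$ sites act exactly like those of about $\sqrt{np}$ pure sites. This is the decomposition behind noiseless subsystems [14].

The terms that hold the shares cannot be switched off. We cancel their unwanted effects with an echo, as in bounded-strength dynamical decoupling [15].

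### C. Discussion

The results are black-box statements. The sites carry $O(\log(nt))$ qubits in Sections V and VI, and $\mathrm{poly}(n,t)$ qubits in Section III. No such bounds can hold for known Pauli strings with unknown coefficients, because phase estimation reads each coefficient in polylogarithmically many calls. Theorem I.3 is thus a black-box counterpart of the $\tilde\Omega(n^kt)$ gate bound conjectured in [1]. It does not prove that conjecture for qubit circuits.

The basis in Section VI is entangled, which the guarantee (1.1) allows. We do not prove Theorem I.2 for a product basis.

The constant $1/100$ is not optimized, but some restriction on $\delta$ is needed, since qDRIFT [16] handles all inputs with $O(n^{k+1}t^2)$ calls. We do not determine the worst-case complexity for $k\ge3$.

## II. Preliminary: Hybrid Arguments and Pointer Chasing

Write $\kappa=\log(nt)$. An error is *negligible* if it is at most $e^{-A\kappa}$, where the constant $A$ can be made as large as we wish. Such errors will only be multiplied by factors $e^{O(\kappa)}$ whose exponents do not depend on $A$.

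Set $n'=\lfloor(n-1)/(k+2)\rfloor$. We reserve one site as the *processor* and form $k+2$ blocks of $n'$ sites:

- $k-1$ *driver* blocks of qubits;
- a *sign* block of qubits;
- a *data* block;
- a *cell* block.

Sites that a construction does not use stay idle. The label $T$ ranges over the $\Delta=\binom{n'}{k-1}$ subsets of size $k-1$ of the sign block, and $Z_T=\prod_{j\in T}Z_j$.

Only the *secret* terms vary between instances. They have supports $\{i\}\cup T$, where $i$ ranges over one block, so there are $\Gamma'=n'\Delta=\Theta(\Gamma)$ of them. Calls to the other terms are free.

We keep all coins and measurement outcomes in a coherent record. The state is then an orthogonal sum of branches, and each branch has a definite sequence of called labels.

**Fact II.1 (Hybrid argument [8]).** *Run an algorithm once with calls $O_s$ and once with calls $O'_s$. Let $\psi'_s$ be the state of the second run before call $s$. If $O_s$ and $O'_s$ agree on the kernel of a projector $\Pi_s$, then the final states differ in norm by at most $2\sum_s\|\Pi_s\psi'_s\|$.*

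A *sharing* is a random vector $(f,y_1,\dots,y_{\Gamma'})$ with three properties:

- the secret $f$ is a uniform sign;
- the law is invariant under permutations of the shares $y_\gamma$;
- no rule guesses $f$ from $R=\lfloor\Gamma'/2\rfloor$ shares with probability above $0.9$.

We use two examples.

*Majority sharing.* The $y_\gamma$ are independent uniform signs and $f=\mathrm{sign}\sum_\gamma y_\gamma$, with ties broken by a coin. By the central limit theorem, the best guessing probability tends to $3/4$.

*Gaussian sharing.* Here $y_\gamma=f/\sqrt{\Gamma'}+\xi_\gamma-\bar\xi$, where the $\xi_\gamma$ are independent standard Gaussians with average $\bar\xi$. Then $\sum_\gamma y_\gamma=f\sqrt{\Gamma'}$ exactly. The sum of $R$ shares is a sufficient statistic for $f$, with mean $fR/\sqrt{\Gamma'}$ and variance $R(1-R/\Gamma')$. The mean is at most one standard deviation from zero, so the guessing probability is below $0.85$.

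Draw an independent sharing $(f(v),y_\gamma(v))$ for each *address* $v=(\ell,a,j)\in[L]\times\{0,1\}^m\times[m]$. Reading signs as bits, define the chain

$$a_\ell=a_{\ell-2}\oplus\big(f(\ell,a_{\ell-1},j)\big)_{j=1}^m,\qquad\ell=1,\dots,L,\tag{2.1}$$

from known strings $a_{-1}$ and $a_0$.

**Lemma II.2 (Pointer chasing).** *Suppose each call has a classical label $\gamma$ and is block diagonal in an address register, with block $v$ depending only on $y_\gamma(v)$. An algorithm making at most $R(L-1)$ calls outputs $a_L$ with probability at most $2^{-m}+3RL\,(0.95)^m$.*

*Proof.* We generate the tables in a different order. Draw background tables $y^{(0)}$, and draw $m$ fresh sharings for each level $\ell$. Use the secrets of the fresh sharings to define the chain $(a_\ell)$. Let $y^{(e)}$ be $y^{(0)}$ with the addresses $(\ell,a_{\ell-1},j)$ overwritten by the fresh sharings for all $\ell\le e$. Then $y^{(L)}$ has the required distribution, and its chain is $(a_\ell)$.

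Divide the calls into $L-1$ epochs of $R$ calls. The hybrid run uses $y^{(e)}$ during epoch $e$. These tables differ from $y^{(L)}$ only at addresses $(\ell,a_{\ell-1},j)$ with $\ell>e$. Imagine measuring the address register of the hybrid run just before a call in epoch $e$.

For $\ell\ge e+2$, the string $a_{\ell-1}$ is uniform and independent of the run so far. These levels together are hit with probability at most $2^{-m}$.

Hitting level $e+1$ means guessing all $m$ fresh secrets of level $e$. In each branch, the run depends on their shares through at most $R$ adaptively chosen labels. By permutation invariance, these shares and the secrets have the same joint law as if the labels were $1,\dots,R$. The probability of a correct guess is therefore at most $0.9^m$.

By Fact II.1, the expected distance between the two runs is at most $2RL\sqrt{2\cdot0.9^m}$. The hybrid run is independent of the fresh secrets of level $L$, so it outputs $a_L$ with probability at most $2^{-m}$. ∎

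## III. Constant Failure Probability

This section proves Theorem I.3. Give each data site the space $\mathbb C^N$, with $N$ even, and take

$$H=b\sum_{i,T}Z_T\otimes M_{i,T}.$$

The $M_{i,T}$ are the permutation matrices of independent uniform perfect matchings of $[N]$. They are Hermitian and traceless, so (1.2) holds.

On a computational basis input, the signs $z_T$ are conserved and the data sites evolve independently. We first study one data site and drop the index $i$.

A word $w=w_1\cdots w_r$ in the labels $T$ is *reduced* if consecutive letters differ. Let $u$ be the initial vertex and put $w(u)=M_{w_r}\cdots M_{w_1}u$. Let $\sigma$ be the sequence of labels that the algorithm calls at this site.

### A. The Order of the Calls

**Lemma III.1.** *Fix a reduced word $w$ of length $r\le N/4$. For an algorithm with at most $G$ calls that outputs a vertex,*

$$\Pr\big[\text{the output is }w(u)\text{ and }w\text{ is not a subsequence of }\sigma\big]=O\big((G^2r+r^2)/N\big).$$

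*Proof.* Draw uniform matchings $M^{(0)}$. Put $u_0=u$, and draw $u_1,\dots,u_r$ uniformly subject to all $r+1$ vertices being distinct. Obtain $M^{(j)}$ from $M^{(j-1)}$ by pairing $u_{j-1}$ with $u_j$ in the matching $w_j$, and pairing their former partners with each other.

Since $w$ is reduced, no switch destroys an edge forced earlier. By symmetry, $M^{(r)}$ is uniform conditioned on the path along $w$ being self-avoiding. That event has probability $1-O(r^2/N)$, so we may work with $M^{(r)}$, for which $w(u)=u_r$.

The hybrid run answers each call with $M^{(j)}$. Here $j$ is the length of the longest prefix of $w$ that is a subsequence of the labels so far, including the current label $T$. In such a branch the state depends only on $M^{(0)}$ and $u_1,\dots,u_j$.

We have $T\ne w_{j+1}$. Indeed, either this call extended the prefix, so that $T=w_j$, or it failed to extend it. The remaining switches in the matching $T$ therefore start from vertices in $U=\{u_{j+1},\dots,u_r\}$. Hence $M_T^{(j)}$ and $M_T^{(r)}$ both preserve the set $U\cup M_T^{(j)}U$ and agree outside it.

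Given $M^{(0)}$ and $u_1,\dots,u_j$, any vertex lies in this set with probability at most $2r/(N-r)$. By Fact II.1, the root-mean-square distance between the two runs is $O(G\sqrt{r/N})$. The hybrid branches that end with $j<r$ output $u_r$ with total probability at most $1/(N-r)$. The triangle inequality completes the proof. ∎

### B. The Walk on a Tree

The reduced words form the $\Delta$-regular tree. Put $\tau=bt\sqrt{\Delta-1}=\Theta(t)$.

**Lemma III.2.** *Evolve the empty word under $b\sum_Tz_TM_T$ on this tree for time $t$, and measure. For any sequence $\sigma$ of length $g$, the outcome is a subsequence of $\sigma$ with probability $O\big((1+g/\Delta)/\tau+1/\Delta\big)$.*

*Proof.* A diagonal change of signs removes the $z_T$. The state is then uniform on each sphere. Its radial amplitudes $\alpha_r$ evolve for time $\tau$ on a half-line with hoppings $\sqrt{\Delta/(\Delta-1)},1,1,\dots$.

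If all hoppings equal one, the method of images gives amplitudes with $|\alpha^0_r(\tau)|=(r+1)|J_{r+1}(2\tau)|/\tau$, where $J_r$ is the Bessel function. For $r=0,1$ these are $O((1+\tau)^{-3/2})$ and hence integrable in time. Duhamel's formula then gives $\|\alpha-\alpha^0\|=O(1/\Delta)$ uniformly in $\tau$.

We have $\sum_{j\ge1}j^2J_j(2\tau)^2=\tau^2$ and $\sum_{j\ge1}J_j(2\tau)^2\le1$. By Cauchy–Schwarz,

$$\sum_r\frac{|\alpha^0_r|^2}{r+1}\le\frac1\tau.\tag{3.1}$$

Now embed a uniform reduced word of length $r\ge1$ greedily into $\sigma$. Given the earlier letters, the next letter is found within $x$ positions with probability at most $x/(\Delta-1)$. If the whole word embeds, at least $r/2$ of the gaps are at most $2g/r$. By Markov's inequality, this has probability at most $4g/(r(\Delta-1))$.

For every $r\ge0$, the embedding probability is thus $O((1+g/\Delta)/(r+1))$. Summing with (3.1) gives the claim. ∎

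### C. Proof of Theorem I.3

Suppose an algorithm with $G\le\Gamma t$ calls succeeds on half of the basis. Average over inputs and matchings. Every data site then has expected fidelity at least $3/8$ with its ideal state. Some data site receives at most $G/n'$ calls in expectation, and we fix that site.

Choose $\rho=O(b\Delta t+\log\Delta)$ so that the Taylor polynomial of degree $\rho$ approximates the evolution of this site within $1/\Delta$. Choose $N=(\Delta^\rho\Gamma t)^{O(1)}$ so large that two conditions hold:

- the reduced words of length at most $\rho$ lead to distinct vertices, except with probability $1/\Delta$;
- the bounds of Lemma III.1 for these words sum to at most $1/\Delta$.

Outside the exceptional event, the ideal state is within $O(1/\Delta)$ of the tree state restricted to these words. In each branch, split that vector into the words that are subsequences of $\sigma$ and the remaining words. Lemma III.2 bounds the squared norm of the first part. Lemma III.1 bounds the expected weight of the output on the support of the second part. Therefore

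$$\frac38\le O\!\left(\frac{1+G/\Gamma'}{\tau}+\frac1\Delta\right).$$

For $t\ge t_0$ and large $n$, this forces $G=\Omega(\Gamma t)$. ∎

## IV. Preliminary: Fast Computation with Weak Couplings

Consider $q\le n$ identical systems, called *cells* and indexed by $\beta$, together with an external system that contains the processor. A *layer* is a unitary $\exp(-i\sum_\beta K_\beta)$ in which all the $K_\beta$ have the same one of the forms

$$K_\beta=A_\beta,\qquad K_\beta=\pm\frac1q\sum_{\beta'\ne\beta}B_\beta B_{\beta'},\qquad K_\beta=\frac1qB_\beta\otimes S.\tag{4.1}$$

Here $A_\beta$ and $B_\beta$ are Hermitian operators of norm at most one on cell $\beta$, and the operator $B$ is the same for all cells. The Hermitian operator $S$ is external and has $\|S\|\le q$.

Within a layer, the $K_\beta$ commute and have norm at most one. Any processor unitary takes four layers with $B=I$ and $\|S\|\le1$.

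We design the dynamics in infinite dimensions and then truncate, using the following form of Duhamel's formula.

**Fact IV.1 (Truncation).** *Let $i\dot\Psi=K\Psi$, and let $\Pi$ be a finite-rank projector whose range lies in the domain of $K$. Then*

$$\|e^{-i\Pi K\Pi s}\Pi\Psi(0)-\Pi\Psi(s)\|\le s\,\|\Pi K\|\sup_{s'\le s}\|(1-\Pi)\Psi(s')\|.$$

Throughout this section, $r$ is an integer equal to a large constant multiple of $\kappa$.

### A. Broadcasting a Bit

**Lemma IV.2 (Broadcast).** *Give each cell a qubit and an auxiliary register of dimension $O(\kappa^2)$ in a fixed state. For any projector $Q$ on the processor, $\kappa^{O(1)}$ layers flip all $q$ qubits controlled on $Q$ and restore the auxiliary registers, with negligible error in operator norm. The layers are symmetric in the cells and have $\|S\|\le1$.*

*Proof.* Start with one oscillator $(\hat x_\beta,\hat p_\beta)$ per cell, in the vacuum. Let $\hat X=q^{-1/2}\sum_\beta\hat x_\beta$ and $\hat P=q^{-1/2}\sum_\beta\hat p_\beta$. The unitaries $e^{-i\theta\hat X^2/2}$ and $e^{-i\theta\hat P^2/2}$ are shears of this collective mode. Four shears give the squeeze $(\hat X,\hat P)\mapsto(2\hat X,\hat P/2)$, because

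$$\begin{pmatrix}1&-2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1/2&1\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}=\begin{pmatrix}2&0\\0&1/2\end{pmatrix}.$$

We split each shear into two steps, one for the terms with $\beta\ne\beta'$ and one for the terms with $\beta=\beta'$.

Let $J=\lceil\log_4q\rceil$. Apply $J$ inverse squeezes, then the displacement $\exp\big(-4i\sqrt r\,(2Q-1)\sum_\beta\hat p_\beta/q\big)$, and then $2J$ squeezes. For each value of $Q$, the state remains Gaussian.

At the end, $\hat x_\beta$ has mean $\pm4\sqrt r\,4^J/q$ and variance at most $4^J/(2q)+1/2\le5/2$. Its sign therefore determines $Q$ with error at most $e^{-r}$.

Between squeezes, we have $\langle\hat x_\beta^2+\hat p_\beta^2\rangle=O(r)$. Each of the eight steps inside a squeeze changes this bound by at most a constant factor. The occupation number $\hat N_\beta$ thus has mean $\bar N=O(r)$ at all times. The Husimi distribution of the cell is Gaussian with second moment $\bar N+1$, so

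$$\langle(\hat N_\beta+1)^r\rangle\le\langle\hat a_\beta^r\hat a_\beta^{\dagger r}\rangle\le\big(2r(\bar N+1)\big)^r.$$

Occupations above a cutoff $O(r^2)$ consequently have probability at most $e^{-r}$. By Fact IV.1, projecting every generator below this cutoff causes negligible error. After rescaling, each projected step is a product of $\kappa^{O(1)}$ layers (4.1).

The two possible states of a truncated oscillator are still almost perfectly distinguishable. So some projector on it, the same for every cell, reads $Q$ with negligible error. Flip each cell's qubit controlled on this projector, and then run the preceding layers backwards. ∎

### B. Removing the Time Dependence

Let $\chi\propto e^{-1/(y(1-y))}$ be the bump function on $[0,1]$ with integral one. Put $\Theta(y)=\int_{-\infty}^y\chi$ and $\phi=\chi/\|\chi\|_2$. We use the standard bound $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^2$.

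Suppose $D$ layers are repeated periodically, and write $U_\ell$ for the $\ell$-th layer. Give each cell a clock with position $y_\beta$ on a circle of length $2D$. Define

$$\widehat H=\sum_\beta\Big(-i\partial_{y_\beta}+\sum_{\ell=1}^D\chi(y_\beta-2\ell+1)K_\beta^{(\ell)}\Big),\qquad H_M=\Pi\widehat H\Pi.$$

The projector $\Pi$ restricts each clock momentum to $[-\Lambda,\Lambda]$, where $\Lambda=O(r^3)$. A clock then has dimension $O(D\kappa^3)$.

**Lemma IV.3 (Clocks).** *Start each clock in the normalized projection of $\phi$, and everything else in any state $\psi$. At a time $s\in[2\ell-2,2\ell]$ with $s\le e^{O(\kappa)}$, the state under $H_M$ is negligibly close to*

$$\Psi(s,y)=\prod_\beta\phi(y_\beta-s)\;\exp\Big(-i\sum_\beta\Theta(y_\beta-2\ell+1)K_\beta^{(\ell)}\Big)\,U_{\ell-1}\cdots U_1\psi,\tag{4.2}$$

*where each $y_\beta$ is represented in $[s,s+2D)$.*

*Proof.* Under $\widehat H$, each clock moves at unit speed from an initial position in $[0,1]$. Every clock crosses pulse $\ell$ during the window $[2\ell-2,2\ell]$. Since the $K^{(\ell)}_\beta$ commute, (4.2) is the exact solution for $\widehat H$.

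In their joint eigenbasis, the dependence on $y_\beta$ is $\phi(y_\beta-s)e^{-i\lambda\Theta(y_\beta-2\ell+1)}$ with $|\lambda|\le1$. The Leibniz and Faà di Bruno formulas give $\|\partial_{y_\beta}^r\Psi\|\le(Cr^3)^r$, uniformly in $s$. With $\Lambda=eCr^3$ we obtain $\|(1-\Pi)\Psi\|\le\sqrt q\,e^{-r}$. Now apply Fact IV.1. ∎

### C. From Two-body to $k$-body Terms

In our applications $D=\kappa^{O(1)}$. Each $S$ is either a processor operator of norm at most one, or a sum of bounded traceless operators on single data sites. Subtracting partial traces then writes $H_M$ as a constant plus terms with vanishing partial traces, such that

$$\text{one-site terms have norm at most }\Lambda',\qquad\text{two-site terms have norm at most }\Lambda'/q,\tag{4.3}$$

where $\Lambda'=\kappa^{O(1)}$. Let $\Sigma_j$ be the sum of the Pauli $Z$ operators on the $j$-th driver block.

**Lemma IV.4 (Drivers).** *Let $H'$ satisfy (4.3), and let $\nu\le(q^2/n)^{(k-1)/2}/\Lambda'$. Some Hamiltonian of the form (1.2) acts as $\nu H'$ whenever $\Sigma_1=\dots=\Sigma_{k-1}=q$.*

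*Proof.* Multiply the one-site terms by $\nu\Sigma_1\cdots\Sigma_{k-1}/q^{k-1}$ and the two-site terms by $\nu\Sigma_1\cdots\Sigma_{k-2}/q^{k-2}$. Expanding gives $k$-site terms with distinct supports and vanishing partial traces. Each has norm at most $\nu\Lambda'/q^{k-1}\le b$. ∎

These terms avoid the sign block, so their supports differ from those of the secret terms.

## V. Worst Inputs

We prove Theorem I.4 first, because it shows the construction in its simplest form. Here the cells are the $q=n'$ sites of the cell block. All driver and sign qubits start with $Z=+1$.

*Proof of Theorem I.4.* Take Gaussian sharings, with $L\le\sqrt n\,t$ to be chosen and $m$ a large constant multiple of $\kappa$. With probability $1-o(1)$, all addresses $v$ satisfy

$$|y_{i,T}(v)|=O(\sqrt\kappa),\qquad\Big|\sum_Ty_{i,T}(v)\Big|=O(\sqrt{\kappa\Gamma'}).$$

We assume these bounds from now on.

Give cell $i$ a qubit with Pauli operator $Z_i$, and an address register of $O(\kappa)$ qubits on which $y_{i,T}$ acts diagonally. These all start at zero.

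To query an address $v$, the processor broadcasts $v$ and a bit $c$ into these registers. Then $O(\sqrt\kappa)$ layers of the first type apply

$$\exp\Big(-\frac{i\pi}{4\sqrt{\Gamma'}}\sum_{i,T}Z_i\otimes y_{i,T}\Big)=\exp\Big(-\frac{i\pi}4(-1)^cf(v)\Big),\tag{5.1}$$

and the broadcast is undone. If $c$ starts in $|+\rangle$, the two values of $f(v)$ give orthogonal states.

One period of $D=\kappa^{O(1)}$ layers can therefore read $f(v)$, add it to a pointer register, restore $c$ by a second query, and advance a counter. After $Lm$ periods the processor holds $a_L$.

Apply Lemma IV.3. The part of $H_M$ that does not come from (5.1) satisfies (4.3), and we implement it by Lemma IV.4. The part that comes from (5.1) is a sum over $(i,T)$. We multiply each summand by $\nu Z_T$ to obtain a secret term. That term has vanishing partial traces and norm $O(\nu\sqrt{\kappa/\Gamma'})$.

Thus (1.2) holds for all speeds $\nu\le\nu_0=\sqrt n/\kappa^{O(1)}$. Take $L=\lfloor\nu_0t/(2Dm)\rfloor$ and $\nu=2DmL/t$.

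The input is a product state that does not depend on the tables. A successful simulation yields $a_L$ with probability at least $3/4-o(1)$. Each secret term is block diagonal in an address register, with block $v$ determined by $y_{i,T}(v)$, and so is every call to it. Lemma II.2 gives $G>R(L-1)\ge\Gamma\sqrt n\,t/\kappa^{O(1)}$. ∎

## VI. Small Failure Probability

### A. Proof Outline

We now prove Theorem I.2. Put $p=\log(1/\delta)$, and note that $\kappa=\Theta(\log n)$ in the range of the theorem.

The computation must work on a fraction $e^{-p/2}$ of all inputs. This requires three changes to Section V:

1. The cells become virtual (Section VI B).
2. The secret terms act at all times, on data sites in an arbitrary basis state (Sections VI C and VI D).
3. Random sign qubits spoil the exact sum of the Gaussian shares, so we use majority sharings and phase estimation (Section VI E).

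### B. Pure Cells in an Almost Maximally Mixed Block

Let $H_M$ be symmetric in $q$ cells of dimension $d$, and expand it as in (4.3). Let $n_1=q+d\mu$ for an integer $\mu\ge1$. Define $H_M^\sharp$ by giving each of $n_1$ physical sites, and each pair of them, the same terms that a cell or a pair of cells has in $H_M$. This includes the couplings to the external system. Then $H_M^\sharp$ also satisfies (4.3).

**Lemma VI.1 (Virtual cells).** *The space $(\mathbb C^d)^{\otimes n_1}$ has an invariant subspace $\mathrm{Sym}^q(\mathbb C^d)\otimes\mathbb C^F$ on which $H_M^\sharp$ acts as $H_M\otimes I_F$ plus a constant. Moreover,*

$$F/d^{\,n_1}\ge\exp\big(-dq^2/n_1-O(d^2\log n_1)\big).$$

*Proof.* Take the Schur–Weyl component of the partition $\lambda=(q+\mu,\mu,\dots,\mu)$ with $d$ rows [17]. Its $U(d)$ representation is $\mathrm{Sym}^q\otimes\det^\mu$. On it, the collective operator $\sum_jA_j$ acts as $\sum_\beta A_\beta+\mu\,\mathrm{Tr}A$.

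For traceless $A$, the two collective operators therefore agree. This handles the one-cell terms and the external couplings. For traceless $A$ and $B$, the identity

$$\sum_{j\ne j'}A_jB_{j'}=\Big(\sum_jA_j\Big)\Big(\sum_jB_j\Big)-\sum_j(AB)_j$$

shows that the two-cell terms agree up to a constant.

The multiplicity is $F=n_1!\prod_{i<j}(l_i-l_j)/\prod_il_i!$, where $l_i=\lambda_i+d-i$. Hence $F\ge\binom{n_1}{\lambda}(n_1+d)^{-d^2}$. The standard estimate for type classes gives $\binom{n_1}{\lambda}d^{-n_1}\ge(n_1+1)^{-d}e^{-n_1\mathcal D}$, where $\mathcal D$ is the relative entropy of $\lambda/n_1$ from the uniform distribution. Finally, $\mathcal D$ is at most the chi-squared divergence, which equals $(d-1)q^2/n_1^2$. ∎

### C. Secret Terms That Are Always On

Each data site now holds a *sensor* qubit, with Pauli operator $Z_i$, and $w=O(\kappa)$ address qubits. Let $x_{i,T}$ be diagonal operators on the address qubits whose entries are independent uniform signs. For a parameter $W\le n$, put

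$$V=\sum_ih_i,\qquad h_i=\frac W{\sqrt{\Gamma'}}\sum_TZ_T\otimes Z_i\otimes x_{i,T}.\tag{6.1}$$

Let $\mathcal K$ be the space of the processor, data and sign sites. For a linear map $Y$ defined on $\mathcal K$, write $\|Y\|_{\bar2}^2=\mathrm{Tr}(Y^\dagger Y)/\dim\mathcal K$.

Programs consist of two kinds of *instructions*. The first is a processor unitary. The second is a *rotation* $e^{-iQ\otimes S}$, where $Q$ is a diagonal projector on the processor and $S=\frac\alpha2\sum_iX_i$ with $|\alpha|\le\pi$. Here $X_i$ acts on the same chosen qubit of every data site.

We compile a rotation as a broadcast of $Q$, the layer $K_\beta=|1\rangle\langle1|_\beta\otimes S/q$, and a second broadcast. All instructions are padded to a common duration $T_0=\kappa^{O(1)}$. Let $H_M$ be the resulting clock Hamiltonian. Let $\iota$ be the isometry on $\mathcal K$ that appends the initial state of the cells.

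**Lemma VI.2 (Classical control).** *Suppose $q^2\ge n\kappa^2$. There is a fixed profile $\bar\Theta$, rising from $0$ to $1$ on $[0,T_0]$, with the following property. Let $U_{\rm id}$ be the evolution on $\mathcal K$ in which $V$ acts at all times, each rotation is applied gradually as $e^{-i\bar\Theta\,Q\otimes S}$, and each processor unitary is applied at the end of its slot. At each multiple $s\le e^{O(\kappa)}$ of the period,*

$$\|e^{-i(H_M+V)s}\iota-\iota\,U_{\rm id}(s)\|_{\bar2}\le2sW/\sqrt q+\text{negligible}.$$

*Proof.* First take $V=0$, and clip the eigenvalues of every $S$ to $[-q,q]$. Lemmas IV.2 and IV.3 then apply. Up to negligible error, for given clock readings $y$, the evolution has the form

$$Y_y\;e^{-i\Theta_yQ\otimes S}\;U_{\rm prev}.\tag{6.2}$$

Here $U_{\rm prev}$ is the product of the completed instructions, and $Y_y$ is an isometry that involves only the processor and the cells. The number $\Theta_y$ is the average over the cells of the values of $\Theta$ in (4.2) for the layer containing $S$. During a processor instruction, the middle factor is absent.

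The readings are independent, with density $\phi(y_\beta-s)^2$. So $\Theta_y$ has variance at most $1/(4q)$. We define $\bar\Theta$ to be its mean.

By (6.2), a maximally mixed input leaves the data maximally mixed, up to negligible error. By Hoeffding's inequality, the eigenvalues with $|S|>q$ have weight at most $2e^{-q^2/(8n)}$, which is negligible. Duhamel's formula therefore lets us remove the clipping, both in $H_M$ and in (6.2), at negligible cost in $\|\cdot\|_{\bar2}$.

Put $\bar U(s)=e^{-i\bar\Theta Q\otimes S}U_{\rm prev}$ and $V_I(s)=\bar U^\dagger V\bar U$. Since $V$ commutes with $Y_y$, (6.2) gives

$$\|Ve^{-iH_Ms}\iota-e^{-iH_Ms}\iota\,V_I(s)\|_{\bar2}\le\big(\mathbb E|\Theta_y-\bar\Theta|^2\big)^{1/2}\,\|[S,V]\|_{\bar2}+\text{negligible}.$$

The $\Gamma'$ summands of $[S,V]$ are orthogonal, so $\|[S,V]\|_{\bar2}\le4W$. The right side is thus at most $2W/\sqrt q$ plus a negligible term.

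Let $U_I$ solve $i\dot U_I=V_IU_I$, so that $U_{\rm id}=\bar UU_I$. The last estimate bounds the residual of $e^{-iH_Ms}\iota\,U_I(s)$ in the Schrödinger equation for $H_M+V$. Integrating it over time proves the claim. ∎

### D. An Echo That Reads One Address

A basis state of the data and sign blocks specifies signs $z_T$, sensor values $z_i$, and address contents $o_i$. Define

$$y_{i,T}(v)=z_T\,z_i\,x_{i,T}(o_i\oplus v),\qquad g(v)=\frac1{\sqrt{\Gamma'}}\sum_{i,T}y_{i,T}(v).\tag{6.3}$$

For every fixed basis state, the $y_{i,T}(v)$ are independent uniform signs. They are therefore the shares of majority sharings.

**Lemma VI.3 (Echo).** *Let the processor hold a bit $c$ and an address $v$, and let $|\theta|\le1$. There is a sequence of $O(w)$ rotations for which $U_{\rm id}$ is within $\kappa^{O(1)}W^2/\sqrt n$, in $\|\cdot\|_{\bar2}$, of the diagonal unitary $e^{-i\theta Wc\,g(v)}$, up to a global phase.*

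*Proof.* Consider the following sequence, with an angle $\alpha$.

1. Rotate each address qubit by $\pi$, controlled on the corresponding bit of $v$.
2. Rotate the sensor by $\alpha,-\alpha,-\alpha,\alpha$ in turn, controlled on $c$.
3. Undo step 1.
4. Rotate the sensor by $\pi$, unconditionally.

Run it with $\alpha=\alpha_1$ and then with $\alpha=\alpha_2$. The net rotation is $-I$ on each data site. We compute $\int V_I\,ds$ for fixed $c$ and $v$.

When the accumulated sensor angle is $\vartheta$, the operator $Z_i$ becomes $\cos\vartheta\,Z_i+\sin\vartheta\,Y_i$. In the second run $\vartheta$ is shifted by $\pi$, so the contributions of steps 1, 3 and 4 cancel between the two runs.

During step 2, the address is shifted by $v$. The sine terms cancel between the first two rotations and the last two. Let $\mathcal I(\alpha)$ be the integral of $\cos\vartheta$ over step 2, starting from $\vartheta=0$. Then

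$$\int V_I\,ds=c\,\big(\mathcal I(\alpha_1)-\mathcal I(\alpha_2)\big)\,Wg(v).$$

We have $\mathcal I(0)=4T_0$. We also have $\mathcal I(\pi)=0$, because $\cos(\pi\bar\Theta)+\cos(\pi-\pi\bar\Theta)=0$. By continuity, we can choose the angles so that $\mathcal I(\alpha_1)-\mathcal I(\alpha_2)=\theta$.

It remains to remove the time ordering. Differentiating $\exp(-i\int_0^sV_I)$ and applying Duhamel's formula bounds the error over a duration $T_1$ by

$$\tfrac14T_1^2\,\sup_{s,s'}\|[V_I(s),V_I(s')]\|_{\bar2}.$$

This commutator is a sum of commutators on the individual data sites. Each has vanishing partial trace on its own site, so they are orthogonal. Hölder's inequality and the fourth moment of a sum of random signs give

$$\|[V_I(s),V_I(s')]\|_{\bar2}^2\le4\sum_i\frac{\mathrm{Tr}\,h_i^4}{\mathrm{Tr}\,I}\le\frac{12W^4}{n'}.$$

Since $T_1=O(wT_0)=\kappa^{O(1)}$, the claim follows. ∎

### E. Proof of Theorem I.2

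Let $C_0$ be a large constant. If $p\le\kappa^{C_0}$, the theorem follows from Theorem I.3. We therefore assume $p>\kappa^{C_0}$.

**The program.** Let $m$ be a large constant multiple of $\kappa$. We will choose $L$ so that $M:=Lm\le n^{1/100}$. Let $W$ be the power of two in $[M^7,2M^7)$.

The processor holds two $m$-bit pointers, a counter $(\ell,j)$, and $\log_2W$ qubits for phase estimation. One period of the program does the following, with $v=(\ell,a_{\ell-1},j)$.

1. Run phase estimation for $e^{2\pi i\,g(v)/(4M)}$. Lemma VI.3 supplies all the controlled powers.
2. Add the estimated sign of $g(v)$, as a bit, to position $j$ of the other pointer.
3. Undo step 1.
4. Advance the counter, swapping the pointers when $j$ wraps around.

We pad the period to a fixed number $D=\kappa^{O(1)}$ of layers, valid for all such $L$ and all $q\le n$. A cell consists of a qubit, a truncated oscillator and a clock. Its dimension is $d\le\kappa^{C_1}$, where $C_1$ does not depend on $C_0$.

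**The Hamiltonian.** Let $q$ be the integer of the same parity as $n'$ that is closest to $\sqrt{np/\kappa^{C_1+1}}$. Then $q^2\ge n\kappa^2$ and $q=o(n)$. Use $n_1=q+d\lfloor(n'-q)/d\rfloor$ sites of the cell block.

Apply Lemma IV.4 to $H_M^\sharp$. It allows every speed up to some $\nu_0$ with

$$p^{(k-1)/2}/\kappa^{O(1)}\le\nu_0\le p^{(k-1)/2}.$$

Set $L=\lfloor\nu_0t/(2Dm)\rfloor$ and $\nu=2DM/t$. Then $L\ge2$ when $C_0$ is large, and $M\le n^{1/100}$ by the hypothesis of the theorem.

Add the secret terms $\nu V$. Each has norm $\nu W/\sqrt{\Gamma'}=O(n^{0.08-k/2})\le b$. The total Hamiltonian therefore has the form (1.2).

**The hard inputs.** Choose a basis of the cell block that contains $F$ vectors spanning (initial cell state) $\otimes\,\mathbb C^F$. Use the computational basis on all other sites. This basis does not depend on the tables $x_{i,T}$. Call a basis vector *hard* if

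- its cell part is one of these $F$ vectors;
- $\Sigma_j=q$ in every driver block;
- the counter and the phase estimation qubits are initialized.

The data, the signs and the two initial pointers are unrestricted.

Each driver condition has probability at least $e^{-q^2/n'}/(n'+1)$. By Lemma VI.1, the fraction of hard inputs is at least

$$\exp\big(-O(dq^2/n+d^2\kappa)\big)=\exp\big(-O(p/\kappa+\kappa^{2C_1+1})\big)\ge e^{-p/2}.$$

An algorithm with failure probability $\delta=e^{-p}$ must therefore succeed on a fraction $1-o(1)$ of the hard inputs, for every choice of tables.

**The evolution computes the chain.** On hard inputs, evolution for time $t$ equals evolution under $H_M+V$ for $M$ periods, up to a phase. By Lemmas VI.2 and VI.3, this differs in $\|\cdot\|_{\bar2}$ from the program with exact echoes by

$$\eta\le\kappa^{O(1)}M\big(W/\sqrt q+W^2/\sqrt n\big)\le\kappa^{O(1)}M^{15}n^{-1/4}.$$

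Between echoes, $V$ is diagonal and contributes only a phase on basis inputs.

The initialized processor registers have dimension $O(MW)=O(M^8)$. The root-mean-square error over hard inputs is therefore

$$O(M^4\eta)\le\kappa^{O(1)}n^{0.19-0.25}=o(1).$$

Now consider the program with exact echoes, on a fixed hard input with random tables. The addresses that the chain (2.1) visits at level $\ell$ are independent of the shares at that level. By the Berry–Esseen and Chebyshev inequalities, all $M$ visited addresses satisfy $M^{-2}\le|g(v)|\le M$, except with probability $O(1/M+M/\sqrt{\Gamma'})=o(1)$.

In that event, each phase estimation misreads the sign with probability $O(M^3/W)=O(M^{-4})$ [18, Section 5.2]. Each period thus has error $O(M^{-2})$ in norm, and the total error is $O(1/M)=o(1)$. So the processor ends up holding $a_L$ with probability $1-o(1)$.

**Conclusion.** Averaged over hard inputs and tables, the algorithm outputs $a_L$ with probability at least $3/4-o(1)$. Fix a hard input for which this holds on average over the tables.

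By (6.1) and (6.3), a call to the term $(i,T)$ is block diagonal in an address register, and its block $o_i\oplus v$ depends only on $y_{i,T}(v)$. Lemma II.2 now gives

$$G>R(L-1)\ge\frac{\Gamma\,t\,p^{(k-1)/2}}{\kappa^{O(1)}}.\qquad∎$$
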